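# Causal Direction and Amenability in Geometric Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A geometric causal model (GCM) generates dependent data from i.i.d. noise, using mechanisms that commute with a symmetry group. We ask whether the symmetry alone can reveal which way an arrow points, and whether its verdict survives a small change to the data. Competing models may use arbitrary measurable equivariant mechanisms. For a transitive action, either the units split into finite independent clusters and Markov equivalence holds as usual, or every causal graph is identified by some model on it. Stability is then decided by amenability. On an amenable group, an arbitrarily sparse corruption makes any model compatible with its entire Markov equivalence class. On every nonamenable group, some models identify their graph despite sparse deletions. If the group is also sofic, the graph remains identified under adversarial corruption, for all but an exponentially small fraction of rules in a family of local aggregation models.

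## 1 Introduction

From i.i.d. data on trees and temperature, we cannot tell which is the cause. Whatever their joint distribution, we can sample trees first and temperature second, or the reverse. Now suppose the data is a map. A reversed model must redraw all the trees from the temperature field, using independent noise at each location and the same rule everywhere. It is no longer clear that this can be done.

Weinstein and Blei (2026) introduced geometric causal models to describe such data. Given the causal graph, they identify effects by do-calculus. When the symmetry group is *amenable*, they estimate those effects from a single sample. They leave graph discovery to future work.

We ask for which groups equivariance orients the graph in a way that can be trusted. Data has gaps and errors, and mechanisms are never exactly as posited. So we require that a wrong graph stay excluded when a small fraction of the entries is changed. We place no restriction on the mechanisms of the wrong graph, beyond equivariance.

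We find three regimes.

1. **Finite clusters.** If the symmetry splits the units into finite independent clusters, it orients nothing beyond the Markov equivalence class.
2. **Amenable groups.** On lattices such as $\mathbb Z^k$, symmetry can orient every arrow. But an arbitrarily small corruption restores the whole Markov equivalence class, for every model.
3. **Nonamenable groups.** On domains such as regular trees, symmetry can orient every arrow stably.

Thus the condition that Weinstein and Blei use for estimation is also the obstacle to stable discovery. On lattices we quantify the obstacle. Reversing arrows with mechanisms of range $r$ costs a missing fraction of order $1/r$, and this order is sharp.

### 1.1 Related work

**Causal direction.** Unrestricted i.i.d. models determine a graph only up to Markov equivalence (Verma and Pearl, 1990; Andersson et al., 1997). One can go further by restricting functional forms (Shimizu et al., 2006; Hoyer et al., 2008). Dependence among units also helps, in relational data (Maier et al., 2013; Arbour et al., 2016) and in exchangeable data (Guo et al., 2023). These are the closest causal results. They restrict the competing models, for instance by fixing which units interact and how noise enters. Janzing and Schölkopf (2010) observe that a mechanism commuting with translations of a variable's *values* can lack a reverse of the same kind. Rabel and Runge (2026) use symmetry to identify effects when the structure is given. We know of no earlier criterion on the group for stable orientation.

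**Ergodic theory.** Reversing an arrow is closely related to showing that an extension is relatively Bernoulli (Thouvenot, 1975). This can fail (Ornstein, 1975), and the global sign obstruction in Section 2 is classical. Over amenable groups, adding a little entropy to a free factor removes the failure (Austin, 2018). Proposition 3 is an elementary counterpart that works by deleting data, preserves the causal graph, and treats a whole equivalence class at once. Benjamini et al. (1999) characterize amenability through invariant percolation, in the same spirit as our deletion criterion.

For certain nonamenable groups, Bowen (2022) and Austin et al. (2023) show that the weak Pinsker property fails, the latter using parity-check codes. Their idea of separated solution clusters informs Section 4.4. There, the joint law is itself generated from i.i.d. noise, and the obstruction must persist for all nearby mechanisms. Our proof combines expander codes (Sipser and Spielman, 1996) with the overlap gap argument of Gamarnik and Sudan (2017).

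## 2 A first look at causal direction

We begin with three informal examples.

*Sequence data.* Let the group be all finite permutations of $\mathbb N$. Equivariant mechanisms then treat units separately, and we can reverse $\mathbf x\to\mathbf y$ one unit at a time.

*Spatial data.* On $\mathbb Z$, let the $x_\omega$ be independent fair signs and set $y_\omega=x_\omega x_{\omega+1}$. Given $\mathbf y$, the field $\mathbf x$ is known up to one global sign. A reversed mechanism must flip a single coin on behalf of infinitely many sites. No site is distinguished, so no site's noise can supply that coin, and the arrow cannot be reversed.

Now delete one site in a thousand. The line falls into finite segments, and each segment can flip its own coin. The arrow becomes reversible.

*Tree data.* On a regular tree, record the product of the signs across each edge. Sparse deletions leave infinite connected pieces, so the obstruction survives. An adversary can still remove it by leaking a few true signs into $\mathbf y$. To resist this, the mechanism must hide a positive number of bits *per site*, in a form that independent noise cannot fill in. We show that most local aggregation rules do so.

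## 3 Background: Models, Graphs and Groups

Let a countable group $\mathbb G$ act transitively on an infinite set $\Omega$. It acts on fields by $\phi(\mathbf x)_\omega=x_{\phi^{-1}(\omega)}$. A GCM on a directed acyclic graph (DAG) $\mathcal G$ generates

$$\mathbf x^v=\mathrm f^v(\mathbf x^{\mathrm{pa}(v)},\boldsymbol\epsilon^v),\qquad v=1,\dots,V.$$

The noise fields are independent, and each is i.i.d. across $\Omega$. The mechanisms are measurable and commute with $\mathbb G$. All values lie in standard Borel spaces. It is enough to define a mechanism almost everywhere, since it can output a constant field on an invariant null set.

The model has *finite interference* if each output entry reads only a fixed finite set of input entries. A *factor of i.i.d.* is an equivariant function of i.i.d. noise.

**Definition 1 (Generating and forcing).** A DAG *generates* a law if some GCM on that DAG, with no hidden variables, has that law. A law *forces* $\mathcal G$ if every DAG that generates it contains all the directed edges of $\mathcal G$.

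Mechanisms may ignore a parent, so supergraphs can never be excluded. When $\mathcal G$ generates a law that forces it, $\mathcal G$ is the unique smallest explanation.

Two DAGs are *Markov equivalent* if they have the same d-separations. The law of a GCM satisfies the d-separations of its graph (Lauritzen et al., 1990). It therefore factors into conditional distributions along any Markov equivalent graph. What is in doubt is whether equivariant mechanisms can sample those conditionals.

**Groups.** The group is *amenable* if, for every finite $D\subset\mathbb G$ and $\eta>0$, some finite nonempty $F$ has $|sF\triangle F|\le\eta|F|$ for all $s\in D$. Lattices are amenable. Nonabelian free groups are not.

Write $o$ for the identity. The group is *sofic* if, for every finite $S\ni o$ and $\eta>0$, there are a finite nonempty set $W$ and maps $p\mapsto p\cdot s$ on $W$, one for each $s\in\mathbb G$, such that all but $\eta|W|$ points $p$ satisfy:

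- $p\cdot o=p$ and $(p\cdot s)\cdot s'=p\cdot(ss')$ for $s,s'\in S$;
- $s\mapsto p\cdot s$ is injective on $S^2=\{ss':s,s'\in S\}$.

All amenable, residually finite or linear groups are sofic.

## 4 Theory

We first determine when symmetry can orient arrows at all (Section 4.1). We then state the criterion for stability (Section 4.2) and establish its two directions (Sections 4.3 and 4.4).

### 4.1 Exact identification

Let $R(\omega)$ be the set of sites whose orbit under the stabilizer of $\omega$ is finite. Intuitively, these are the sites that $\omega$ can point to without breaking the symmetry. For permutations, $R(\omega)=\{\omega\}$. For a group acting on itself, $R(\omega)=\Omega$.

**Proposition 1 (Exact identification).**

*(a) If $R(\omega)$ is finite, the sets $R(\omega)$ partition $\Omega$ into clusters. Every GCM is independent across clusters, and Markov equivalent graphs generate the same laws.*

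*(b) If $R(\omega)$ is infinite, every DAG generates a law that forces it.*

The proof is in Appendix A.1. It uses a construction that we will need again. Start from a two-variable model $\mathbf b\to\mathbf y$. Its *edge model* on $\mathcal G$ takes an independent copy $(\mathbf b^a,\mathbf y^a)$ for each edge $a=(u\to v)$. It stores $\mathbf b^a$ as a component of variable $u$ and $\mathbf y^a$ as a component of variable $v$. This is a GCM on $\mathcal G$.

### 4.2 Stability

From here on, $\Omega=\mathbb G$ with the action by left multiplication, and the observed variables have finite alphabets. Write $x_\omega$ for the tuple of all variables at $\omega$. Let $*$ be a new symbol, meaning "missing".

**Definition 2 (Corruption and deletion).** A *$\delta$-corruption* of a GCM is a field $\mathbf z$, with values in the original alphabets enlarged by $*$, such that:

1. $\mathbf z$ is an equivariant function of the model's noise and of further independent i.i.d. noise;
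2. $\mathrm P(z_o\ne x_o)\le\delta$.

It is a *$\delta$-deletion* if it only replaces entries by $*$, in a pattern independent of $\mathbf x$.

A corruption may inspect the entire dataset before choosing its edits. Corruptions include every change to the mechanisms that alters at most a fraction $\delta$ of the sites. A deletion describes data that is missing completely at random.

**Definition 3 (Stability).** A GCM on $\mathcal G$ is *stable under corruption* if, for some $\delta>0$, the law of every $\delta$-corruption forces $\mathcal G$. Stability under deletion is defined in the same way.

Our main result is the following.

**Proposition 2 (Stability and amenability).** *Let $\mathbb G$ be countably infinite. Let $\mathcal G$ be any DAG that is not alone in its Markov equivalence class.*

*(a) Some finite-interference GCM on $\mathcal G$ is stable under deletion if and only if $\mathbb G$ is nonamenable.*

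*(b) Suppose $\mathbb G$ is sofic. Some GCM on $\mathcal G$ is stable under corruption if and only if $\mathbb G$ is nonamenable.*

This follows from Propositions 3 and 6 below, since distinct Markov equivalent graphs do not contain one another.

### 4.3 Amenable groups

On an amenable group, we can cut the domain into finite tiles by removing few sites. The difficulty is to let the variables agree on a tiling without creating dependencies that the graph forbids.

**Proposition 3 (Markov equivalence returns).** *Let $\mathbb G$ be amenable and $\delta>0$. Every GCM on $\mathcal G$ has a $\delta$-corruption whose law is generated by every DAG Markov equivalent to $\mathcal G$. If the model has finite interference, a $\delta$-deletion suffices.*

The proof is in Appendix A.2. One corruption serves the whole class, including $\mathcal G$ itself. For two variables, the corrupted data is exactly compatible with a model in which the true cause has no effect.

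The competing models need longer range as $\delta$ shrinks. On $\mathbb Z^k$, say a mechanism has *range $r$* if it reads its parents and noise only within sup-distance $r$.

**Proposition 4 (The cost of reversal).** *Let $\mathbb G=\mathbb Z^k$.*

*(a) Every finite-interference GCM has a constant $C$ such that, for each $r\ge C$, some $(C/r)$-deletion is generated with range $r$ by every Markov equivalent DAG.*

*(b) Let the $x_\omega$ be i.i.d. fair signs and $y_\omega=x_\omega x_{\omega+e_1}$. If $\mathbf y\to\mathbf x$ generates a $\delta$-deletion of this model with range $r$, then $\delta\ge1/(2r+2)$.*

The proof is in Appendix A.3.

### 4.4 Nonamenable groups

**Model.** Fix $\gamma=1/32$. On a nonamenable group, some simple random walk operator has norm less than one on $\ell^2(\mathbb G)$ (Kesten, 1959). Taking a power gives a list $s_1,\dots,s_d$ with

$$\Big\|\frac1d\sum_{i=1}^d\lambda(s_i)\Big\|\le\frac\gamma2,\tag{1}$$

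where $\lambda$ is the regular representation. By repeating the list, we take $d$ to be a multiple of 32, as large as we like.

The cause places an independent fair bit $b_\omega(i)$ on each arc from $\omega$ to $\omega s_i$. Each site then has an outgoing word $b_\omega\in\{0,1\}^d$ and an incoming word $\check b_\omega=(b_{\omega s_i^{-1}}(i))_{i\le d}$. The effect summarizes both words with an aggregation rule $h$:

$$y_\omega=\big(h(b_\omega),\,h(\check b_\omega)\big).\tag{2}$$

Call a word *isolated* if no other word within Hamming distance $\gamma d$ has the same value of $h$.

**An inequality for reversed models.** For any pair of fields $(\mathbf b,\mathbf y)$ on these alphabets, call a site *sound* if both its words are isolated and (2) holds there. Write

$$\mathrm{err}(b_o\mid\mathbf w)=\min_\psi\mathrm P\big(b_o\ne\psi(\mathbf w)\big)$$

for the error of the best prediction from an entire field $\mathbf w$.

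**Proposition 5 (Orientation inequality).** *Let $\mathbf w$ be a factor of i.i.d., and let $\mathbf y$ be an equivariant function of $\mathbf w$. Let $\mathbf b=\mathrm f(\mathbf w,\boldsymbol\xi)$, with $\mathrm f$ equivariant and $\boldsymbol\xi$ independent i.i.d. noise. Let $\beta$ be the probability that $o$ is not sound. If $\beta<2^{-10}$, then*

$$\mathrm{err}(b_o\mid\mathbf w)\le8\beta.$$

The proof is in Appendix A.4. Both sides depend only on the joint law. In words, a model that generates $\mathbf b$ after $\mathbf y$ can respect (2) only if its fresh noise does almost nothing. So we can exclude that order by showing that $\mathbf y$ leaves $\mathbf b$ uncertain, even after corruption.

**Proposition 6 (Stable identification).** *Let $\mathbb G$ be nonamenable and $\mathcal G$ any DAG. Consider the edge model of (2) on $\mathcal G$, with the bits as its noise.*

*(a) If $h$ reports a word up to flipping all its bits, the model is stable under deletion.*

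*(b) If $\mathbb G$ is sofic, the model is stable under corruption for all but a fraction $2^{12-d/25}$ of the rules $h:\{0,1\}^d\to\{0,1\}^{d/4}$.*

The proof is in Appendix A.5. It does not use the acyclicity of $\mathcal G$, so it also detects confounding. Let a hidden variable hold the bits for both edges $u\to v$ and $v\to u$, and pass each observed variable its components. In the setting of (b), no DAG on the two observed variables generates a small corruption of their law. No pair of i.i.d. variables has this property.

## 5 Discussion

Equivariance can break Markov equivalence without any assumption on functional form. We showed that whether it does so stably is a property of the group. On amenable domains, an orientation beyond the Markov class can tolerate corruption only if we restrict the competing models, for example by bounding their range. On nonamenable sofic domains, no such restriction is needed.

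**Limitations and assumptions.** First, we exclude hidden variables from the competing models. This is necessary, since a hidden common cause can hold a copy of all the data. Our results also concern identification, and give no finite-sample test.

Second, a corruption must be computed from the model's noise and independent randomness. An arbitrary invariant coupling would be too permissive. On a nonamenable group, any i.i.d. noise can be represented as a factor of a sparse i.i.d. set (Bowen, 2019). Marking that set by $*$ in $\mathbf y$ would make $\mathbf x$ a function of the recorded $\mathbf y$.

Third, we do not settle adversarial corruption for nonsofic groups. Soficity is used only to show that i.i.d. bits cannot be compressed. If a model's noise had zero Rokhlin entropy, then an arbitrarily sparse set computed from the noise would determine it (Seward, 2019). Marking that set would again reverse the arrow. So any extension must establish positive entropy for the noise.

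**Outlook.** Our stability results treat groups acting on themselves. Arrays and continuous domains remain to be studied. It would also be useful to have versions of Proposition 5 for finite networks with good expansion.

## A Proofs

### A.1 Proof of Proposition 1

We use the separation lemma of Neumann (1976). If a permutation group has only infinite orbits, then for each finite set $S$ some element $\phi$ has $\phi S\cap S=\emptyset$. Consequently, an invariant function of i.i.d. noise is almost surely constant: an invariant event can be approximated by an event on $S$, which is independent of its translate to $\phi S$.

**(a)** Write $\mathbb G_\omega$ for the stabilizer. If $\omega'\in R(\omega)$, then $\mathbb G_\omega\cap\mathbb G_{\omega'}$ has finite index in $\mathbb G_\omega$. Hence $R(\omega')\subseteq R(\omega)$. By transitivity these finite sets have the same size, so they are equal. Thus the sets $R(\omega)$ partition $\Omega$.

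The pointwise stabilizer of $R(\omega)$ has finite index in $\mathbb G_\omega$, so its orbits outside $R(\omega)$ are infinite. As a function of the noise, $x_\omega$ is invariant under this subgroup. It is therefore almost surely a function of the noise on $R(\omega)$. So the clusters are independent.

Let $\mathcal H$ be Markov equivalent to $\mathcal G$. The law factors along $\mathcal H$, and each conditional is a product over clusters. It remains to sample one cluster equivariantly.

Fix an ordered cluster $C_0$ and a measurable sampler for the conditional on $C_0$. A *chart* for a cluster $C$ is a bijection $C_0\to C$ induced by a group element. Give each site two independent uniform variables, a label and a seed. Choose the chart under which the labels of $C$ are lexicographically smallest. Pull the parents back to $C_0$, run the sampler with the seed at the chart's first site, and push the result forward. This rule is equivariant. The law is invariant, so every chart gives the correct conditional.

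**(b)** Let $b_\omega=(\sigma_\omega,\ell_\omega)$ consist of a fair sign and an independent uniform label. Let $y_\omega$ record $\ell_\omega$ and, for each finite $\mathbb G_\omega$-orbit $O$, the finite set

$$\{(\ell_{\omega'},\,\sigma_\omega\sigma_{\omega'}):\omega'\in O\}.$$

Index these sets by the corresponding $\mathbb G$-orbits of pairs $(\omega,\omega')$. This gives an equivariant mechanism with standard Borel values. Labels are almost surely distinct, so $\mathbf y$ determines $\sigma_\omega\sigma_{\omega'}$ whenever $\omega'\in R(\omega)$.

Take the edge model on $\mathcal G$, and suppose $\mathcal H$ generates its law. Fix a topological order of $\mathcal H$ and an edge $u\to v$ of $\mathcal G$, with its pair $(\mathbf b,\mathbf y)$.

Suppose $v$ precedes $u$. Let $\mathbf w$ collect the variables before $u$, so that $\boldsymbol\sigma=\mathrm f(\mathbf w,\boldsymbol\xi)$ with independent i.i.d. noise. In the edge model, flipping all of $\boldsymbol\sigma$ leaves $\mathbf w$ unchanged. Hence $\mathbb E[\sigma_\omega\mid\mathbf w]=0$.

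Fix $\omega$, and let $\mathbb K$ be the set of $\phi$ for which $\mathbf w$ determines $\sigma_\omega\sigma_{\phi\omega}$. By invariance, $\mathbb K$ is a subgroup. It contains $\mathbb G_\omega$, and by transitivity the orbit $\mathbb K\omega$ contains the infinite set $R(\omega)$. A site with a finite $\mathbb K$-orbit would lie in $R(\omega)$, and hence in that infinite orbit. So every $\mathbb K$-orbit is infinite.

Choose a finite $S$ such that $t=\mathbb E[\sigma_\omega\mid\mathbf w,\xi_S]$ satisfies $\mathbb E|t-\sigma_\omega|<1/2$. Choose $\phi\in\mathbb K$ with $\phi S\cap S=\emptyset$, and put $t'=\mathbb E[\sigma_{\phi\omega}\mid\mathbf w,\xi_{\phi S}]$. Given $\mathbf w$, the variables $t$ and $t'$ are independent, centered and bounded by one. Therefore

$$1=\mathbb E\,\big|\mathbb E[\sigma_\omega\sigma_{\phi\omega}-tt'\mid\mathbf w]\big|\le2\,\mathbb E|t-\sigma_\omega|<1,$$

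a contradiction.

So $u$ precedes $v$. If $u$ is not a parent of $v$ in $\mathcal H$, then $\mathbf b$ and $\mathbf y$ are independent given those parents. The parents involve only other edges, so $\mathbf b$ and $\mathbf y$ are independent. This is false, since they share their labels. Hence $\mathcal H$ contains $u\to v$. ∎

### A.2 Proof of Proposition 3

Number the variables in a topological order of $\mathcal G$.

**Reduction to finite interference.** We claim that, for any $\eta>0$, some finite-interference model on the same graph and noise differs from the given model at $o$ with probability at most $\eta$. Use induction on $V$. Approximate the last mechanism at $o$, with error probability $\eta/2$, by a rule reading a finite window $D$. Extend the rule equivariantly. Then approximate the first $V-1$ variables to within $\eta/(2|D|+2)$. A union bound proves the claim.

It thus suffices to prove the statement about deletions. Choose a finite symmetric set $D\ni o$ such that every mechanism at $\omega$ reads only $\omega D$.

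**Cutting the group.** We use the minimum-label coupling of Broder (1997). Give sites i.i.d. uniform labels, and let $c(\omega)$ be the site with the smallest label in $\omega F$. Put

$$M=\{\omega:c(\omega)\ne c(\omega s)\text{ for some }s\in D\}.$$

We have $c(o)=c(s)$ whenever the smallest label in $F\cup sF$ lies in $F\cap sF$. So

$$\mathrm P(o\in M)\le\sum_{s\in D}\frac{|sF\triangle F|}{|F|},\tag{3}$$

which amenability makes arbitrarily small. Join $\omega$ to $\omega s$ for $s\in D$. The map $c$ is constant on each connected component of $\mathbb G\setminus M$. So each component lies in a translate of $F^{-1}$, and is finite.

**Grouping the variables.** Call an edge *reversible* if its direction varies within the Markov equivalence class. Split the variables into *blocks*, the connected components formed by reversible edges. By Andersson et al. (1997, Theorem 4.1):

- every edge inside a block is reversible;
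- the blocks can be ordered so that all other edges point forward;
- all members of a block $K$ have the same parents $\mathrm{pa}(K)$ outside $K$.

Exactly one member of $K$ has no parent in $K$. Indeed, a shortest path in $K$ between two such members would contain an unshielded collider, and the edges of such a collider are not reversible.

**Choosing the deletions.** Process the blocks in order, with an independent copy $M_K$ of $M$ for each. For $v\in K$, define the deleted set $A^v$ by

$$N_K=M_K\cup\bigcup_{u\in\mathrm{pa}(K)}A^u,\qquad \bar N_K=\{\omega:\omega D^V\subseteq N_KD^V\},\qquad A^v=\bar N_KD^v.$$

Here $D^j$ is the set of products of $j$ elements of $D$. Let $\mathbf z$ be the data after deletion. The construction has three properties.

1. *Few sites are deleted.* Each $A^v$ lies in $(\bigcup_K M_K)D^{V^2}$. By (3), a suitable $F$ makes $\mathbf z$ a $\delta$-deletion.
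2. *Each variable in $K$ reveals $\bar N_K$.* Since $N_K\subseteq\bar N_K$, we have $A^vD^{V-v}=\bar N_KD^V=N_KD^V$. This set determines $\bar N_K$.
3. *Recorded entries have recorded inputs.* For each parent $u$ of $v$, we have $A^uD\subseteq A^v$. Also $\bar N_KD\subseteq A^v$. So if $\omega\notin A^v$, then $\omega D$ avoids both $A^u$ and $\bar N_K$.

It follows that $\mathcal G$ generates the law of $\mathbf z$. The member of $K$ with no parent in $K$ draws $M_K$ from extra noise. Every other member reads $\bar N_K$ from a parent. Recorded values are computed by the original mechanisms.

Call the components of $\mathbb G\setminus\bar N_K$ *tiles*. They are finite, and $\mathbf z^K$ equals $*$ outside them. By property 3 and induction within $K$, the values of $\mathbf z^K$ on a tile depend only on $\mathbf z^{\mathrm{pa}(K)}$, on $\bar N_K$, and on the noise of $K$ in that tile. Hence

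$$\text{given }(\mathbf z^{\mathrm{pa}(K)},\bar N_K),\text{ the field }\mathbf z^K\text{ is independent across tiles.}\tag{4}$$

**Reversing the arrows.** Let $\mathcal H$ be Markov equivalent to $\mathcal G$. The law of $\mathbf z$ factors along $\mathcal H$. We must sample each $\mathbf z^v$, for $v\in K$, given its parents in $\mathcal H$.

If one of these parents lies in $K$, read $\bar N_K$ from it. Otherwise the parents are exactly $\mathrm{pa}(K)$, and we draw $M_K$ from fresh noise and compute $\bar N_K$. In both cases, let $\mathbf w$ consist of the parents and $\bar N_K$. It has the correct law. By (4), $\mathbf z^v$ is independent across tiles given $\mathbf w$, since conditioning on further variables of $K$ acts separately on each tile.

Fix a measurable sampler $g(\mathbf w,\cdot)$ for the conditional law of $\mathbf z^v$ on the tile containing $o$. Give each site a fresh uniform label and seed. In each tile, find the site $\omega$ with the smallest label. Fill the tile with the $\omega$-translate of $g(\omega^{-1}\mathbf w,\mathrm{seed}_\omega)$. This mechanism is equivariant and samples the tiles independently. By invariance, each tile has the correct conditional law. ∎

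### A.3 Proof of Proposition 4

**(a)** In Appendix A.2, take $F=\{-L,\dots,L\}^k$. The deleted fraction is $O(1/L)$ by (3), and tiles have diameter at most $2L$. Membership in $\bar N_K$ is determined by inputs within distance $O(L)$, whether the set is drawn or read from a parent. The conditional law on a tile depends only on the parents and deletion patterns in that tile. So the new mechanisms can be taken to have range $O(L)$, with output $*$ on inputs that locally violate the diameter bound. Choose $L$ proportional to $r$.

**(b)** Code $*$ as $0$ and put $n=2r+1$. In the reversed model, $z^x_0$ and $z^x_{ne_1}$ read disjoint noise, so they are independent given $\mathbf z^y$. They are conditionally centered, since flipping $\mathbf x$ changes neither $\mathbf y$ nor the deletion pattern. Hence

$$\mathbb E\Big[z^x_0\,z^x_{ne_1}\prod_{j=0}^{n-1}z^y_{je_1}\Big]=0.$$

The product equals $1$ if none of its factors is deleted, and $0$ otherwise. So almost surely one of the $n+1$ sites has a deleted entry. This gives $(2r+2)\delta\ge1$. ∎

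### A.4 Proof of Proposition 5

We use two facts. First, the representation of $\mathbb G$ on centered square-integrable functions of i.i.d. noise embeds in a multiple of the regular representation (Kechris and Tsankov, 2008; Lyons and Nazarov, 2011). Suppose random sets $I,J\subseteq\mathbb G$ are jointly a factor of i.i.d., each with density at most $\alpha$. Applying (1) to their centered indicators gives

$$\frac1d\sum_i\mathrm P(o\in I,\ s_i\in J)\le\alpha^2+\frac\gamma2\alpha.\tag{5}$$

Second, if finite-valued variables $T,T'$ are independent given $\mathbf w$, then

$$\mathrm{err}(T\mid\mathbf w)\le\mathrm P(T\ne T').\tag{6}$$

This holds because $\mathrm P(T=T'\mid\mathbf w)\le\max_q\mathrm P(T=q\mid\mathbf w)$.

Now resample the noise gradually. Give each site an independent uniform clock. For $t\in[0,1]$, form $\boldsymbol\xi^t$ by substituting a fixed independent copy of the noise at sites whose clock is at most $t$. Put $\mathbf b^t=\mathrm f(\mathbf w,\boldsymbol\xi^t)$ and

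$$I_t=\{\omega:b^t_\omega\ne b_\omega\},\qquad J_t=\{\omega:\check b^t_\omega\ne\check b_\omega\}.$$

Let $\alpha(t)$ be the larger of their densities. Then $\alpha(0)=0$.

The function $\alpha$ is continuous. To see this, approximate $(b_o,\check b_o)$, with error probability $\eta$, by a function of $\mathbf w$ and $n$ noise entries. The versions of this pair at times $t$ and $t'$ then differ with probability at most $2\eta+n|t-t'|$.

Fix $t$, and let $m$ be the expected fraction of outgoing bits at $o$ that have changed. By invariance, $m$ is also the expected fraction of incoming bits that have changed. With probability at least $1-2\beta$, the site $o$ is sound for both $(\mathbf b,\mathbf y)$ and $(\mathbf b^t,\mathbf y)$. In that case, a word at $o$ that changes must change in more than $\gamma d$ places. So $m\ge\gamma(\alpha(t)-2\beta)$.

On the other hand, a change in bit $i$ at $o$ implies $o\in I_t$ and $s_i\in J_t$. So (5) bounds $m$ from above. Together the two bounds give

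$$\alpha(t)\Big(\frac\gamma2-\alpha(t)\Big)\le2\gamma\beta.\tag{7}$$

Since $\beta<2^{-10}=\gamma/32$, inequality (7) rules out $\alpha(t)=\gamma/4$. By continuity $\alpha(1)<\gamma/4$, and then (7) gives $\alpha(1)\le8\beta$. The fields $\mathbf b$ and $\mathbf b^1$ are independent given $\mathbf w$, so (6) completes the proof. ∎

### A.5 Proof of Proposition 6

Entropies $H$ are in bits, and $H_2$ is the binary entropy function. We first record that i.i.d. fields on a sofic group cannot be compressed. This is a form of the entropy bound of Bowen (2010), which we prove for completeness.

**Lemma.** *Let $\mathbb G$ be sofic. Let $\mathbf b$ be a finite-valued i.i.d. field and $\boldsymbol\zeta$ an independent i.i.d. field. Let $\mathbf m$ be a finite-valued equivariant function of $(\mathbf b,\boldsymbol\zeta)$, and $\hat{\mathbf b}$ a finite-valued equivariant function of $(\mathbf m,\boldsymbol\zeta)$. Then*

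$$H(b_o)\le H(m_o)+H(b_o\mid\hat b_o).$$

*Proof.* Approximate the rule for $\hat{\mathbf b}$ by one with a finite window. Then approximate the rule for $\mathbf m$ by a finite-window rule that is likely to be correct throughout the first window. The law of $(b_o,m_o,\hat b_o)$ changes arbitrarily little. Entropy is continuous on finite alphabets, so we may assume both rules have a finite window $S\ni o$.

Take a finite set $W$ from the definition of soficity. Place i.i.d. copies of $(b,\zeta)$ on $W$ and run both rules there. At all but $\eta|W|$ points, the resulting triple has the law of $(b_o,m_o,\hat b_o)$. Moreover,

$$|W|\,H(b_o)=H(b_W\mid\zeta_W)\le H(m_W)+H(b_W\mid\hat b_W)\le\sum_{p\in W}\big[H(m_p)+H(b_p\mid\hat b_p)\big].$$

Divide by $|W|$ and let $\eta\to0$. ∎

**What a missing edge implies.** Let $\kappa$ be the fraction of words that are not isolated. Assume $\kappa\le2^{-12}$ and $(d+1)\delta<2^{-11}$. Let $\mathbf z$ be a $\delta$-corruption whose law is generated by $\mathcal H$, and suppose $\mathcal H$ omits an edge $u\to v$ of $\mathcal G$.

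Let $(\mathbf b,\mathbf y)$ be the pair for that edge. Let $(\mathbf b',\mathbf y')$ be the corresponding components of $\mathbf z^u$ and $\mathbf z^v$, with $*$ read as a fixed default value. Soundness at $o$ involves at most $d+1$ sites, and both true words at $o$ are uniform. So for the corrupted pair,

$$\beta\le2\kappa+(d+1)\delta<2^{-10}.$$

Fix a topological order of $\mathcal H$. Write $\mathbf z^{-u}$ for all variables but $u$, and $\mathbf z^{-u,v}$ for all but $u$ and $v$.

If $v$ precedes $u$, apply Proposition 5 to the model on $\mathcal H$, with $\mathbf w$ the variables before $u$. Since $b'_o=b_o$ except with probability $\delta$,

$$\mathrm{err}(b_o\mid\mathbf z^{-u})\le8\beta+\delta<1/8.\tag{8}$$

If $u$ precedes $v$, then $\mathbf z^u$ and $\mathbf z^v$ are independent given the parents of $v$ in $\mathcal H$. But $h(b'_o)$ equals the first component of $y'_o$ except with probability $\delta$. By (6),

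$$\mathrm{err}\big(h(b_o)\mid\mathbf z^{-u,v}\big)\le2\delta.\tag{9}$$

It remains to exclude (8) and (9).

**(a)** For this rule every word is isolated, so $\kappa=0$. Under a deletion, flipping all of $\mathbf b$ preserves its joint law with $\mathbf z^{-u}$. So the error in (8) is at least $1/2$. Also, $\mathbf z^{-u,v}$ is independent of $\mathbf b$, and $h(b_o)$ is uniform on $2^{d-1}$ values. So the error in (9) is at least $1/2$. Both inequalities fail.

**(b)** A Hamming ball of radius $\gamma d$ contains at most $2^{H_2(\gamma)d}$ words, and $H_2(1/32)<0.21$. For a uniformly random rule, therefore,

$$\mathbb E\,\kappa\le2^{0.21d-d/4}=2^{-d/25}.$$

By Markov's inequality, $\kappa\le2^{-12}$ for all but a fraction $2^{12-d/25}$ of rules. Fix such a rule.

Record the edits in a field $\mathbf c$, with $c_\omega=z_\omega$ if $z_\omega\ne x_\omega$ and $c_\omega$ blank otherwise. If $z_o$ has $Q$ possible values, then

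$$H(c_o)\le H_2(\delta)+\delta\log_2Q.$$

This is at most $1/8$ for small $\delta$, uniformly over corruptions. Let $\boldsymbol\zeta$ collect the bits of all other edges and the corruption's extra noise.

The field $\mathbf z^{-u}$ is an equivariant function of $(\mathbf y,\mathbf c,\boldsymbol\zeta)$. Suppose (8) holds, and extend its predictor equivariantly. Apply the lemma with $\mathbf m=(\mathbf y,\mathbf c)$. Since $y_o$ has $d/2$ bits, Fano's inequality gives

$$d\le\frac d2+\frac18+1+\frac d8,$$

which is false for $d\ge32$.

The field $\mathbf z^{-u,v}$ is an equivariant function of $(\mathbf c,\boldsymbol\zeta)$. Suppose (9) holds. Represent each $b_\omega$ as a function of $h(b_\omega)$ and an independent uniform variable, and add those uniform variables to $\boldsymbol\zeta$. Apply the lemma to the i.i.d. field $(h(b_\omega))_\omega$, with $\mathbf m=\mathbf c$. Fano's inequality gives

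$$H(h(b_o))\le\frac18+H_2(2\delta)+\frac{\delta d}2,$$

which is less than $1/2$ for small $\delta$. However, isolated words with a common value of $h$ are never adjacent in the cube, so they fill at most half of it. Each value of $h(b_o)$ thus has probability at most $1/2+\kappa<2^{-1/2}$. Hence $H(h(b_o))>1/2$, a contradiction.

So for some $\delta>0$, depending only on $d$ and $\mathcal G$, the law of every $\delta$-corruption forces $\mathcal G$. ∎
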